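\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On the Privacy-Utility Trade-off With Direct Access to Discrete Private Data: A Short Proof of the Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent observes private data $X$ and useful data $Y$, and discloses $U$ so as to maximize $I(Y;U)$ subject to $I(X;U)\le\epsilon$, where $0\le\epsilon<I(X;Y)$. Zamani, Oechtering and Skoglund gave three lower bounds on the optimal utility and showed that the first is tight exactly when $X$ is a function of $Y$. We give a short, self-contained proof of this theorem for finite-valued $X$ and discrete $Y$ of finite entropy. The difficult ingredient is the Strong Functional Representation Lemma. We prove it for such pairs by representing $Y$ as the winner of an exponential race twice: first given $X$, and then given the clocks of the first race. The lemma follows by bounding one term by a maximum and applying Jensen's inequality. No Poisson process, coding distribution or maximum-entropy bound is needed. The argument lowers the constant $4$ in the theorem to $2$, and for these pairs it recovers the asymptotically optimal constant recently found by Li.
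\end{abstract}

\section{Introduction}
Mutual information is a common measure of both utility and leakage in the design of privacy mechanisms \cite{funnel,asoodeh,perfect,shkel,zos,rg}. In \cite{funnel,asoodeh,perfect}, the mechanism sees only the useful data $Y$. In \cite{shkel}, it also sees the private data $X$, and the utility under zero leakage is bounded by means of the Functional Representation Lemma (FRL). In \cite{zos}, Zamani, Oechtering and Skoglund allow a positive leakage. Their main lower bound \cite[Th.~2]{zos} is the subject of this paper. Its proof combines extended versions of the FRL and of the Strong Functional Representation Lemma (SFRL) with results from \cite{asoodeh} and \cite{shkel}.

Most of the difficulty lies in the SFRL, which \cite{zos} quotes from Li and El Gamal \cite{sfrl}; see \cite{harsha,bg} for its precursors. Writing $I=I(X;Y)$, the lemma provides a random variable (RV) $Z$, independent of $X$, such that $Y$ is a function of $(X,Z)$ and
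\begin{align*}
H(Y|Z)\le I+\log(I+1)+4 .
\end{align*}

Several proofs are known. In \cite{sfrl}, $Y$ is the mark of the $K$-th point of a Poisson process. One bounds $\E\log K$ by studying the points that precede the selected one, and then bounds $H(K)$ by a maximum-entropy inequality. In \cite{pml} and \cite{pointwise}, the first step is sharpened, and an exposition of that step is given in \cite{yehudayoff}. In \cite{layered}, the proof passes through the discrete layered entropy. In \cite{ring} and \cite{flamich}, $H(Y|Z)$ is bounded in terms of a differential entropy called functional information, using rejection sampling and Campbell's formula, respectively. In \cite{optimal}, a smoothed form of this quantity, the Mecke equation and a comparison with a truncated power law give the optimal constant for large $I$. These proofs have two stages: they bound $H(Y|Z)$ by an intermediate quantity, and they compare that quantity with $I$. They also treat non-discrete alphabets, which the privacy problem does not require and which we do not consider.

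In this paper, $H(Y|Z)$ is compared with $I$ directly. When $Y$ is represented as the winner of an exponential race, its conditional entropy given the side information can be read from the expected logarithm of the winning clock. One race therefore expresses $H(Y|X)$. A second race, whose side information is the first set of clocks $Z$, expresses $H(Y|Z)$. The two sets of clocks are independent, so the same index cannot often have a very small clock in both. Quantifying this gives the SFRL.

The contributions are the following.\\
\textbf{(i)} We prove the SFRL for finite-valued $X$ and discrete $Y$ of finite entropy by the single chain of inequalities \eqref{chain}.\\
\textbf{(ii)} We deduce all of \cite[Th.~2]{zos}, including both tightness statements, by one time-sharing step.\\
\textbf{(iii)} We show that the same tools give the optimal constant of \cite{optimal} and the extended lemmas of \cite{zos} for these pairs and, for finite alphabets, the equivalences of \cite[Th.~3]{zos}.

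Several ingredients are known. The race, also called the Gumbel-max trick, appears as a functional representation in \cite[Remark~1]{sfrl}. The identities \eqref{race} and \eqref{ent} below are familiar in machine learning \cite{maji,maddison}. Time sharing with $U=Y$ is the concavity argument of \cite{asoodeh}; see \cite{rg} for concave envelopes under direct access. The strictness argument in Lemma~\ref{lem:strict} adapts the one used in \cite{shkel,zos}. To our knowledge, the second race and its use in \eqref{chain} are new.

\textbf{Notation:} Logarithms are to base $2$, and $I=I(X;Y)$. The RV $T$ is exponential with mean one, and
\begin{align*}
\kappa=\E\log(1/T)=\gamma\log e,
\end{align*}
where $\gamma=0.577\ldots$ is Euler's constant. A \emph{clock vector} is a family $Z=(Z_y)_{y\in\mathcal Y}$ of independent copies of $T$. Results in \cite{zos} are numbered as in its arXiv version.

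\section{System Model and Problem Formulation}
Throughout, the private data $X$ has a finite alphabet $\mathcal X$, and the useful data $Y$ has a finite or countably infinite alphabet $\mathcal Y$ with $H(Y)<\infty$. Every letter has positive probability, and $0\le\epsilon<I$. The disclosed data $U$ is a discrete RV. The optimal utilities without and with direct access to $X$ are
\begin{align*}
g_\epsilon(P_{XY})&=\sup_{P_{U|Y}:\ X-Y-U,\ I(X;U)\le\epsilon} I(Y;U),\\
h_\epsilon(P_{XY})&=\sup_{P_{U|X,Y}:\ I(X;U)\le\epsilon} I(Y;U).
\end{align*}
We abbreviate them as $g_\epsilon$ and $h_\epsilon$. We also set
\begin{align*}
\alpha=\frac{\epsilon}{H(X)},\qquad \beta=\frac{\epsilon}{I},\qquad\text{so that}\quad 0\le\alpha\le\beta<1 .
\end{align*}
As in \cite{shkel,zos}, expanding $I(X,Y;U)$ in two ways gives
\begin{align}\label{key}
I(Y;U)=I(X;U)+H(Y|X)-H(Y|X,U)-I(X;U|Y),
\end{align}
and hence
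\begin{align}\label{upper}
g_\epsilon\le h_\epsilon\le H(Y|X)+\epsilon .
\end{align}

\section{Main Results}
We first recall the race and use it to prove the SFRL. We then turn to the privacy problem.

\subsection{Functional representation by two races}
\begin{lemma}[Exponential race]\label{lem:race}
Let $Z$ be a clock vector, and let $w_y\ge0$ be weights with sum $s\in(0,\infty)$. Almost surely, $y\mapsto w_y/Z_y$ has a unique maximizer $J(w,Z)$. It equals $y$ with probability $w_y/s$, and the maximum is distributed as $s/T$. In particular,
\begin{align}\label{race}
\E\log\max_y\frac{w_y}{Z_y}=\log s+\kappa .
\end{align}
\end{lemma}
\begin{proof}
The RVs $Z_y/w_y$ with $w_y>0$ are independent and exponential with rates $w_y$. The probability that the one indexed by $y$ exceeds $t$ and is smaller than all the others is
\begin{align*}
\int_t^\infty w_ye^{-w_yr}\,e^{-(s-w_y)r}\,dr=\frac{w_y}{s}\,e^{-st}.
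\end{align*}
At $t=0$ these probabilities sum to one, which proves the claims about $J$. Summing over $y$ for general $t$ shows that $\min_y Z_y/w_y$ is distributed as $T/s$.
\end{proof}

\begin{lemma}[Representation by a race]\label{lem:rep}
Let $V$ be any RV jointly distributed with $Y$. There is a clock vector $Z$, independent of $V$, such that $Y=J(P_{Y|V}(\cdot|V),Z)$ almost surely and
\begin{align}\label{ent}
\E\log\frac1{Z_Y}=H(Y|V)+\kappa .
\end{align}
\end{lemma}
\begin{proof}
Given $V=v$ and $Y=y$, draw $Z$ as a clock vector conditioned on the event $J(P_{Y|V}(\cdot|v),Z)=y$. By Lemma~\ref{lem:race}, this event has probability $P_{Y|V}(y|v)$, so averaging over $y$ removes the conditioning. Thus $Z$ is a clock vector independent of $V$. By Lemma~\ref{lem:race} with $s=1$, the maximum $P_{Y|V}(Y|V)/Z_Y$ is distributed as $1/T$. Taking the expected logarithm gives \eqref{ent}.
\end{proof}

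From now on, $Z$ is the clock vector obtained for $V=X$. Define the random map $F:\mathcal X\to\mathcal Y$ by
\begin{align*}
F(x)=J(P_{Y|X}(\cdot|x),Z).
\end{align*}
Then $F$ is independent of $X$, and $Y=F(X)$. The RV $F$ is discrete, and it is finite-valued when $\mathcal Y$ is finite. Since $P_{Y|Z}(y|Z)=P_X(F^{-1}(y))$ depends on $Z$ only through $F$, we have $H(Y|F)=H(Y|Z)$. This passage from $Z$ to $F$ is standard; see, e.g., \cite{coban}.

\begin{lemma}[Strong Functional Representation Lemma]\label{lem:sfrl}
We have $H(Y|F)\le I+\log(I+1)+2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:rep} a second time, with $V=Z$. This gives a clock vector $Z'$ independent of $Z$, and
\begin{align*}
\E\log\frac1{Z_Y}=H(Y|X)+\kappa,\qquad \E\log\frac1{Z'_Y}=H(Y|F)+\kappa .
\end{align*}
Fix $0<\theta<1$ and consider the random weights $W_y=P_Y(y)(Z'_y)^{-\theta}$. Their sum $S$ satisfies
\begin{align*}
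\E S=\E T^{-\theta}=\frac{\Gamma(2-\theta)}{1-\theta}\le\frac1{1-\theta},
\end{align*}
since $\Gamma\le1$ on $[1,2]$. In particular $S$ is almost surely finite, and $\log S$ is integrable because $S$ is at least any one of its terms. We obtain
\begin{align}\label{chain}
\theta\bigl(H(Y|F)+\kappa\bigr)-I+\kappa
\stackrel{(a)}{=}\E\log\frac{W_Y}{Z_Y}
\le\E\log\max_y\frac{W_y}{Z_y}
\stackrel{(b)}{=}\E\log S+\kappa
\stackrel{(c)}{\le}\log\frac1{1-\theta}+\kappa .
\end{align}
Here (a) combines the two identities above with $\E\log P_Y(Y)=-H(Y)$. Step (b) is \eqref{race} conditioned on $Z'$, which is valid because $Z$ is independent of $Z'$. Step (c) is Jensen's inequality.

Now take $\theta=I/(I+1)$. Then \eqref{chain} reads
\begin{align*}
H(Y|F)\le I+\log(I+1)+1+\frac{\log(I+1)}{I}-\kappa ,
\end{align*}
and the last three terms sum to at most $1+(1-\gamma)\log e<2$.
\end{proof}

The next lemma gives the first lower bound and its equality case.

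\begin{lemma}\label{lem:strict}
We have $H(Y|F)\le H(X)$, and the inequality is strict if $H(X|Y)>0$.
\end{lemma}
\begin{proof}
Since $F$ is independent of $X$ and $Y=F(X)$,
\begin{align}\label{split}
H(X)=H(X,Y|F)=H(Y|F)+H(X|Y,F).
\end{align}
If $H(X|Y)>0$, there are $y$ and $x\ne x'$ with $P_{Y|X}(y|x)>0$ and $P_{Y|X}(y|x')>0$. Let $w$ equal the minimum of $P_{Y|X}(\cdot|x)$ and $P_{Y|X}(\cdot|x')$ at $y$, and their maximum at every other letter. By Lemma~\ref{lem:race}, the event $J(w,Z)=y$ has positive probability, and it implies $F(x)=F(x')=y$. Given such a value of $F$ and $Y=y$, both $x$ and $x'$ have positive probability. Hence $H(X|Y,F)>0$.
\end{proof}

\subsection{Privacy-utility trade-off with non-zero leakage}
We can now prove \cite[Th.~2]{zos}.

\begin{theorem}\label{th:main}
Let $X$ be finite-valued, let $Y$ be discrete with $H(Y)<\infty$, and let $0\le\epsilon<I(X;Y)$. Then
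\begin{align}\label{main}
h_\epsilon(P_{XY})\ge\max\{L_1^\epsilon,L_2^\epsilon,L_3^\epsilon\},
\end{align}
where, with $\alpha=\epsilon/H(X)$,
\begin{align*}
L_1^\epsilon&=H(Y|X)-H(X|Y)+\epsilon,\\
L_2^\epsilon&=H(Y|X)-\alpha H(X|Y)+\epsilon-(1-\alpha)\bigl(\log(I(X;Y)+1)+4\bigr),\\
L_3^\epsilon&=\epsilon\frac{H(Y)}{I(X;Y)}+g_0(P_{XY})\Bigl(1-\frac{\epsilon}{I(X;Y)}\Bigr).
\end{align*}
The constant $4$ may be replaced by $2$. Moreover, $h_\epsilon(P_{XY})=L_1^\epsilon$ if and only if $H(X|Y)=0$, and in that case \eqref{main} is tight.
\end{theorem}
\begin{proof}
Let $V$ be a discrete RV independent of $X$. Toss a coin independent of $(X,Y,V)$, and disclose $U=(1,Y)$ with probability $\beta$ and $U=(0,V)$ otherwise. Then $I(X;U)=\beta I=\epsilon$ and $H(Y|U)=(1-\beta)H(Y|V)$. Therefore
\begin{align}\label{share}
h_\epsilon\ge H(Y)-(1-\beta)H(Y|V)\ge H(Y)-(1-\alpha)H(Y|V).
\end{align}
Using $\epsilon=\alpha H(X)=\beta I$, the three bounds take the same form:
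\begin{align*}
L_1^\epsilon&=H(Y)-(1-\alpha)H(X),\\
L_2^\epsilon&=H(Y)-(1-\alpha)\bigl(I+\log(I+1)+4\bigr),\\
L_3^\epsilon&=H(Y)-(1-\beta)\bigl(H(Y)-g_0\bigr).
\end{align*}
With $V=F$ in \eqref{share}, Lemma~\ref{lem:strict} gives $L_1^\epsilon$, and Lemma~\ref{lem:sfrl} gives $L_2^\epsilon$ with $2$ in place of $4$. Taking the supremum in the first inequality of \eqref{share} over all $V$ feasible for $g_0$ gives $L_3^\epsilon$.

If $H(X|Y)=0$, then $L_1^\epsilon$ equals the upper bound in \eqref{upper}, so $h_\epsilon=L_1^\epsilon$. If $H(X|Y)>0$, then $H(Y|F)<H(X)$ by Lemma~\ref{lem:strict}, and \eqref{share} gives $h_\epsilon>L_1^\epsilon$ because $\alpha<1$.
\end{proof}

\begin{remark}
The assumption $H(Y)<\infty$ excludes only a degenerate case. The construction of $F$ does not use it, and $H(Y|F)\le H(X)<\infty$. So if $H(Y)=\infty$, then $h_\epsilon\ge I(Y;F)=\infty$ and \eqref{main} is trivial.
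\end{remark}

\subsection{Further consequences}
The results of this subsection are not needed for Theorem~\ref{th:main}.

\begin{remark}
Taking $\theta=I/(I+\log e)$ in \eqref{chain} gives
\begin{align*}
H(Y|F)\le I+\Bigl(1+\frac{\log e}{I}\Bigr)\log\Bigl(1+\frac{I}{\log e}\Bigr)+(1-\gamma)\log e .
\end{align*}
As $I\to\infty$, the right-hand side is $I+\log I+(1-\gamma)\log e-\log\log e+O(I^{-1}\log I)$. This is the expansion obtained in \cite[Th.~8]{optimal}. By \cite[Th.~10]{optimal}, its constant term cannot be lowered in any bound that depends only on $I$, even for finite alphabets.
\end{remark}

The mechanism in the proof of Theorem~\ref{th:main} also meets the requirements of both extended lemmas \cite[Lemmas~3 and~4]{zos}.

\begin{corollary}\label{cor:ext}
Under the assumptions of Theorem~\ref{th:main}, there is a discrete RV $U$ with $I(X;U)=\epsilon$, $H(Y|X,U)=0$,
\begin{align*}
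I(X;U|Y)\le(1-\beta)\bigl(\log(I+1)+2\bigr),
\end{align*}
and $|\mathcal U|\le|\mathcal X|(|\mathcal Y|-1)+1+|\mathcal Y|$.
\end{corollary}
\begin{proof}
See Appendix~A.
\end{proof}

Finally, we recover \cite[Th.~3]{zos} and its consequence for the G\'acs--K\"orner common information.

\begin{corollary}\label{cor:eq}
For finite alphabets and $0\le\epsilon<I$, the following are equivalent:
\begin{itemize}
\item[i.] $g_\epsilon=H(Y|X)+\epsilon$,
\item[ii.] $g_\epsilon=h_\epsilon$,
\item[iii.] $h_\epsilon=H(Y|X)+\epsilon$.
\end{itemize}
They hold if some RV $C$ with $H(C)=I$ is both a function of $X$ and a function of $Y$.
\end{corollary}
\begin{proof}
See Appendix~A.
\end{proof}

\section{Conclusion}
For finite-valued private data and discrete useful data of finite entropy, the lower bounds of \cite[Th.~2]{zos} and their tightness conditions follow from the exponential race, Jensen's inequality and time sharing. The first race is the privacy mechanism. The second appears only in the analysis, where it turns $H(Y|Z)$ into the expected logarithm of a clock. This replaces both stages of the earlier proofs of the SFRL and keeps the optimal asymptotic constant.

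\section*{Appendix A}
\textbf{\emph{Proof of Corollary~\ref{cor:ext}:}}
Take the RV $U$ from the proof of Theorem~\ref{th:main} with $V=F$. Then $I(X;U)=\epsilon$, and $Y$ is a function of $(X,U)$. By \eqref{split},
\begin{align*}
I(X;U|Y)=(1-\beta)I(X;F|Y)=(1-\beta)\bigl(H(Y|F)-I\bigr),
\end{align*}
so Lemma~\ref{lem:sfrl} gives the stated inequality.

For the cardinality bound, let $\mathcal Y$ be finite. Consider the distributions $\lambda$ on maps $f:\mathcal X\to\mathcal Y$ with $\lambda\{f:f(x)=y\}=P_{Y|X}(y|x)$ for all $x,y$. They form a polytope that contains the law of $F$ and is defined by non-negativity and $N=|\mathcal X|(|\mathcal Y|-1)+1$ linear equations. Each $\lambda$ gives a functional representation, with conditional entropy $\sum_f\lambda(f)H(f(X))$. This linear function is minimized at a vertex, which has at most $N$ non-zero entries. Using that vertex as the law of $F$ preserves the other claims and gives $|\mathcal U|\le N+|\mathcal Y|$. \hfill$\square$

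\medskip
\textbf{\emph{Proof of Corollary~\ref{cor:eq}:}}
We follow the outline of \cite{zos}, with \eqref{ent} in place of the result quoted there from \cite{shkel}. By the standard cardinality bound \cite[App.~C]{egk} and compactness, both suprema are attained by finite-valued RVs, and they do not change if non-discrete $U$ are admitted.
\begin{itemize}
\item i $\Rightarrow$ ii: This follows from \eqref{upper}.
\item ii $\Rightarrow$ iii: Let $U$ attain $g_\epsilon$, and hence $h_\epsilon$. Apply Lemma~\ref{lem:rep} with $V=(X,U)$ to get a clock vector $\bar Z$. The pair $(U,\bar Z)$ has the same leakage as $U$, so optimality forces $I(Y;\bar Z|U)=0$. Since also $I(U;\bar Z)=0$, the vector $\bar Z$ is independent of $Y$. Thus $\E\log(1/\bar Z_Y)=\kappa$, and \eqref{ent} gives $H(Y|X,U)=0$. By \eqref{key}, $I(Y;U)-I(X;U)=H(Y|X)$. This equation also holds with $Y$ in place of $U$, and it is preserved by time sharing. Since $I(X;U)\le\epsilon<I$, some time sharing of $U$ and $Y$ has leakage $\epsilon$, and its utility is $H(Y|X)+\epsilon$.
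\item iii $\Rightarrow$ i: By \eqref{key}, an optimizer of $h_\epsilon$ has $I(X;U|Y)=0$, so it is feasible for $g_\epsilon$.
\end{itemize}
If $C$ is as stated, then $I(X;Y|C)=I-H(C)=0$, so $P_{Y|X}(\cdot|X)$ is a function of $C$. Hence $Y$ is a function of $(C,Z)$, and $H(Y|F)=H(Y|Z)\le H(C)=I$. The first inequality of \eqref{share}, together with \eqref{upper}, now gives iii. \hfill$\square$

\end{document}
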